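# Weakly-Coupled Restless Bandits: How Small the Convergence Exponent Can Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Moran and Niño-Mora study $N$ weakly coupled restless bandits with an always-feasible cheapest action. They show that the system can be steered to its linear programming (LP) bound with failure probability $e^{-CN}$. We determine how small the best possible $C$ can be, for time-homogeneous models under their assumption, in terms of the horizon $T$ and the number $n$ of states. The assumption lets the bandits supply the resources they use, and our examples rely on this.

With two actions and one constraint, every policy may need $2^{2^{\Omega(n)}}$ bandits to earn half of the LP bound, at horizons exponential in $n$. In a second family of examples, every policy falls short by order $\sqrt T$ per bandit with probability at least $\exp(-NT^{-\Omega(n)})$, for all large $T$. Both effects are tight in order. For every instance and tolerance $\epsilon\le1$, a Lipschitz-limit policy attains $C\ge(\epsilon/(T+1))^{O(n)}/K$. The constant $K$ is at most doubly exponential in $n$ when the number of actions and the precision of the data are bounded.

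## I. Introduction

### A. Overview and Motivation

A weakly coupled system consists of many small Markov decision processes, called arms, whose states and actions must satisfy shared linear constraints. It generalizes Whittle's restless bandit [2]. Imposing the constraints only in expectation gives an LP, and the value of this LP is the usual benchmark for a policy [3], [4].

Fu, Moran and Niño-Mora [1] consider such systems under the name *weakly coupled gangs* (WCGs). For a fixed horizon they obtain exponential convergence in probability to an optimal LP trajectory [1, Theorem 2, Propositions 2 and 3]. No non-degeneracy is required. Their algorithm needs only that each state has a cheapest action, and that using these actions is always feasible.

The exponent is not quantified in [1]. It decides how large a system must be before the guarantee says anything, so we ask how large it can be made.

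For budgets fixed in advance, polynomially many arms in $n$ and $T$ are known to suffice [5]. The assumption of [1] is broader, because it also covers budgets that the arms generate. In the numerical example of [1], for instance, one gang supplies the customers that the others serve. We show that this freedom changes the answer.

### B. Main Results and Roadmap

All results concern time-homogeneous instances satisfying Assumption 1 below. Shortfalls are measured from the LP bound, in total reward per arm.

1. **Number of states.** For each $m\ge3$ we construct a two-action, one-constraint instance with $18m+7$ states. Its LP value is at least $T/4$ for $T\ge2^{m+6}$. Yet every policy earns nothing with probability at least $\exp(-2^{-2^m}N)$ (Theorem 1).

2. **Horizon.** For each $k\ge3$ we construct one instance with $3k+7$ states. For all large $T$, every policy falls short by order $\sqrt T$ with probability at least $\exp(-O(NT^{-k/2}))$ (Theorem 2). Thus no polynomial in $T$ of universal degree bounds the number of arms needed.

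3. **Matching guarantee.** For every instance and $\epsilon\le1$, a Lipschitz-limit policy depending on $\epsilon$ and $T$ has exponent at least $(\epsilon/(T+1))^{8n+12}/K$ at tolerance $\epsilon$ (Theorem 3). The constant $K$ depends only on the instance.

Two propositions complete the picture. At a tolerance proportional to $T$, an exponent of order $T^{-2}$ is always available. For exactly asymptotically optimal policies, such as those sought in [1], a fixed four-state instance forces the exponent down to order $2^{-T}$.

### C. Relations to the Literature

Ghosh, Nagaraj, Jain and Tambe [5] prove polynomial guarantees, in expectation and with high probability, for nonnegative costs and external budgets. The refined rates in [3], [4], and in the recent average-reward work [6], concern the dependence on $N$ under non-degeneracy. Mannor and Xu [7] study branching populations that finance their own growth. They assume a strictly positive reproduction matrix and determine the optimal growth rate. We know of no earlier lower bounds for WCGs of the kind in Theorems 1 and 2.

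Several ingredients come from earlier work:

- Bertrand et al. [8] combine an exponentially long counter with repeated halving to obtain a doubly exponential cut-off. In their game all agents receive the same action and move adversarially. Theorem 1 realizes that idea with independently moving arms and one linear constraint.
- Our tracking policy uses the maximum alignment coefficient of Yan [9] and the rounding used in [4], [5].
- Our fluid plans are paths of a von Neumann–Gale model [10].
- The invariant-measure argument for Proposition 1 follows a method from the theory of uniform values [11].

The proofs do not use the theorems of [1].

Section II defines the problem. Section III states the lower bounds, Section IV gives the matching policies, and Section V concludes. The longer proofs are in the appendices.

## II. The Problem

Vector inequalities are coordinatewise, and $\operatorname{supp}$ denotes the support. We take $T\ge1$ and write $\bar T=T+1$.

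### A. System Model

Let $\mathcal S$ be the finite set of gang–state pairs, which we call states, and let $\mathcal J$ be the finite set of state–action pairs. Put $n=|\mathcal S|$ and $J=|\mathcal J|$. An *instance* specifies a kernel $p(s,a,s')$, mean rewards $r(s,a)\in[0,1]$, finitely many constraint functions $f_\ell:\mathcal J\to\mathbb R$, and an initial distribution $y^0$. None of these depends on time or on $T$. The instance is *$q$-rational* if all entries of $p$, $f_\ell$ and $y^0$ are multiples of $1/q$ in $[-1,1]$.

There are $N=hN^0$ arms, where $N^0y^0$ is an integer vector and $h$ is the scaling parameter of [1]. Let $Y(t)$ and $Z(t)$ be the empirical distributions of states and of state–action pairs, with $Y(0)=y^0$. Given their actions, the arms move independently.

A *policy* may be randomized and history dependent. It must satisfy $\langle f_\ell,Z(t)\rangle\le0$ for all $\ell$ and $t$. Its reward per arm is
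$$W=\sum_{t=0}^T\langle r,Z(t)\rangle .$$

**Assumption 1.** Each state has a *passive* action $0$ with $f_\ell(s,0)\le\min\{0,f_\ell(s,a)\}$ for all $a$ and $\ell$.

This is a normalized form of [1, Assumption 1], which asks that the passive action minimize every $f_\ell(s,\cdot)$ and that being entirely passive always be feasible. To normalize, let $c_{i,\ell}$ be the maximum of $f_\ell(\cdot,0)$ on gang $i$, and let $\bar c_\ell\le0$ be its average over the arms. Adding $\bar c_\ell-c_{i,\ell}$ to $f_\ell$ on gang $i$ leaves the constraints unchanged. Action sets that differ between states can be padded with copies of the passive action.

A family of policies indexed by $h$ is *Lipschitz-limit* [1] if the fraction of the arms in state $s$ that take action $a$ at time $t$ converges, as $h\to\infty$, to a Lipschitz function of $Y(t)$.

### B. Fluid Plans

For $z\in\mathbb R_+^{\mathcal J}$ define
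$$(Mz)(s)=\sum_a z(s,a),\qquad (Pz)(s')=\sum_{s,a}z(s,a)p(s,a,s').$$
Let $\mathcal K=\{z\ge0:\langle f_\ell,z\rangle\le0\text{ for all }\ell\}$. A *plan* is a sequence $(z_t)_{t\ge0}$ in $\mathcal K$ with
$$Mz_0\le y^0,\qquad Mz_{t+1}\le Pz_t. \tag{1}$$
Its value is $v_T(z)=\sum_{t\le T}\langle r,z_t\rangle$. Let $\Gamma_T^*$ be the largest value of a plan.

The LP of [1] has equalities in (1). Its value per arm is also $\Gamma_T^*$, because mass that a plan discards can be given the passive action. Every policy has $\mathbb EW\le\Gamma_T^*$.

## III. Slow Convergence in Size Dimension

### A. Dependence on the Number of States

Our first example is a two-action restless bandit whose budget is the number of arms in a set $\mathcal S^+$ of supplying states:
$$\#\{\text{active arms}\}\le\#\{\text{arms in }\mathcal S^+\}. \tag{2}$$
This constraint satisfies Assumption 1.

**Theorem 1.** *For every $m\ge3$ there is a single-gang instance with $18m+7$ states, two actions, the single constraint (2), rewards in $\{0,1\}$ and transition probabilities in $\{0,\frac12,1\}$, with the following properties.*

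1. *$\Gamma_T^*\ge T/4$ for every $T\ge2^{m+6}$.*
2. *For all $h$ and $T$, every policy satisfies*
$$\mathbb P\{W=0\}\ge\exp\bigl(-2^{-2^m}N\bigr).$$

Appendix A contains the proof.

At these horizons, earning half of the LP bound in expectation requires $N\ge2^{2^m}/10$. Taking $T=2^{m+6}$ gives instances with $O(\log T)$ states that need $2^{\Omega(T)}$ arms.

The theorem also limits the trajectory estimate of [1]. In the construction, only two rewarding state–action pairs can be occupied at any one time. So when $W=0$, the process is at maximum-norm distance at least $1/10$ from every optimal LP trajectory at some time. For tolerances below $1/10$, no policy can therefore satisfy the bound $e^{-Ch}$ of [1, Proposition 3] with $C>2(m+1)2^{-2^m}$.

### B. Dependence on the Horizon

In Theorem 1 the obstruction stops growing once $T$ is large. The next theorem fixes the instance and lets $T$ increase.

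**Theorem 2.** *For every $k\ge3$ there are a single-gang instance with $3k+7$ states satisfying Assumption 1, and constants $c,K,T_0>0$, with the following property. For all $T\ge T_0$ and all $h$, every policy satisfies*
$$\mathbb P\bigl\{W\le\Gamma_T^*-c\sqrt T\bigr\}\ge2^{-\lfloor KNT^{-k/2}\rfloor}.$$
*In particular, this shortfall is certain when $N<T^{k/2}/K$.*

Appendix B contains the proof. This instance has several constraints, with coefficients depending only on $k$.

In the example, tools process a stock of raw arms, and the best duration for the job is about $\sqrt T$. Half of the value of the tools can be recovered if a catalyst is ready when the job ends. Preparing it in time requires a chain of $k$ catalysts. The last one can be sustained only at mass of order $T^{-k/2}$, so it may die out.

## IV. Fluid Approximation by Thick Plans

Both examples force good plans through states of very small mass. We now show that this is the only obstruction, and bound how small these masses need to be. Call a plan *$\delta$-thick* if each of its nonzero coordinates is at least $\delta$, where $0<\delta\le1$.

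### A. A Tracking Policy

Given a plan $z$, put $\bar y_t=Mz_t$ and
$$u_t(y)=\min\Bigl\{1,\ \min_{s:\,\bar y_t(s)>0}\frac{y(s)}{\bar y_t(s)}\Bigr\},\qquad \theta_t(y)=\min\bigl\{u_t(y),\,(2u_t(y)-\tfrac12)^+\bigr\}.$$
At time $t$, the *tracking policy* assigns each action $a\ne0$ to $\lfloor N\theta_t(Y(t))z_t(s,a)\rfloor$ arms in state $s$. All other arms are passive.

**Lemma 1.** *Under Assumption 1, the tracking policies of a $\delta$-thick plan $z$ are feasible and form a Lipschitz-limit family. For all $h$ and $0<\eta\le\bar T/2$,*
$$\mathbb P\{W<v_T(z)-\eta\}\le n\bar T\exp\Bigl(-\frac{N\eta^2\delta^2}{2J\bar T^4}\Bigr).$$

Appendix C contains the proof.

### B. Matching Guarantees

An optimal plan may have coordinates that are exponentially small in $T$. Time homogeneity lets us remove them at little cost.

**Lemma 2.** *For each instance satisfying Assumption 1 there is a constant $K_1$ with the following property. For all $T$ and $\eta\in(0,1]$, some $\delta$-thick plan has value at least $\Gamma_T^*-\eta$, where*
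$$\delta=\tfrac12\bigl(\eta^2/(K_1\bar T^4)\bigr)^{n+1}.$$
*For a $q$-rational instance, $\log K_1=O(2^nJ\log(2^nJq))$.*

Appendix D contains the proof. We add a small multiple of the sum of the plan's time shifts, which prevents a coordinate from becoming tiny and later recovering. The small coordinates are then cut off at a gap between scales.

**Theorem 3.** *For each instance satisfying Assumption 1 there is a constant $K$ with the following property. For all $T$ and $\epsilon\in(0,1]$, some Lipschitz-limit family satisfies, for every $h$,*
$$\mathbb P\{W<\Gamma_T^*-\epsilon\}\le n\bar T\exp\Bigl(-\frac NK\Bigl(\frac{\epsilon}{\bar T}\Bigr)^{8n+12}\Bigr).$$
*For a $q$-rational instance, $\log K=O(n2^nJ\log(2^nJq))$.*

*Proof.* Apply Lemmas 2 and 1, both with $\eta=\epsilon/2$, and take $K=32J(4K_1)^{2n+2}$. ∎

By Theorem 2, the degree in $\bar T$ cannot be lowered below $(n-7)/6$ when $n=3k+7$. By Theorem 1 with $T=2^{m+6}$, the constant $K$ must be at least $2^{2^m-O(m^2)}$ on instances where $n$, $J$ and $q$ are all $O(m)$. Thus both the linear degree and the doubly exponential constant are necessary.

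The shortfall $c\sqrt T$ in Theorem 2 cannot be raised to $cT$ when $k>4$, as the next result shows.

**Proposition 1.** *For each instance satisfying Assumption 1 and each $\epsilon\in(0,1]$ there is $c>0$ with the following property. For every $T$, some Lipschitz-limit family satisfies, for every $h$,*
$$\mathbb P\{W<\Gamma_T^*-\epsilon\bar T\}\le n\bar T\exp(-cN/\bar T^2).$$

Appendix E contains the proof.

### C. The Cost of Exact Asymptotic Optimality

The family in Theorem 3 depends on $\epsilon$ and gives up a little fluid reward. That concession is necessary.

**Proposition 2.** *There is a four-state, two-action, one-constraint instance satisfying Assumption 1, with $\Gamma_T^*=(2^T-1)/(2^T+1)$, such that the following holds for each $T$. Every family with $\mathbb EW\to\Gamma_T^*$ as $h\to\infty$ satisfies*
$$\mathbb P\{W=0\}\ge\tfrac12\,2^{-2^{1-T}N}\quad\text{for all large }h.$$

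Appendix F contains the proof. On this instance every asymptotically optimal family has an exponent of order at most $2^{-T}$ at tolerances below $1/3$. Theorem 3 gives an exponent that is polynomial in $1/T$.

## V. Conclusions

For time-homogeneous WCGs under the assumption of [1], consider the best exponent for reaching the LP bound within a fixed tolerance. In the worst case it decays with the horizon as $T^{-\Theta(n)}$. Its prefactor can be doubly exponentially small in $n$, and is no smaller when the precision and the action sets are bounded. The lower bounds hold for all policies, and Lipschitz-limit policies match them in order.

The exact degree remains open between roughly $n/6$ and $8n$. We also make no claim that the plan of Lemma 2 can be computed in time polynomial in $n$.

## Appendix A: Proof of Theorem 1

**A shift register.** Choose a primitive polynomial $\chi(x)=x^m+\sum_{i<m}\chi_ix^i$ over $\mathbb F_2$. Then $x$ has order $2^m-1$ in the field $\mathbb F_2[x]/(\chi)$. For $v=\sum_{i<m}v_ix^i$,
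$$(xv)_0=v_{m-1},\qquad (xv)_i=v_{i-1}+\chi_iv_{m-1}\quad(1\le i<m). \tag{3}$$

The linear map $v\mapsto((x^jv)_{m-1})_{0\le j<m}$ is injective, since a nonzero $v$ of degree $e$ gives a $1$ at $j=m-1-e$. So exactly one element $v^*\ne0$ is mapped to $(1,\dots,1)$.

Put $v^{(j)}=x^{j+1}v^*$ and $b_j=v^{(j)}_{m-1}$. The first run of $m$ ones in $b_0,b_1,\dots$ starts at index $2^m-2$. It ends at index $Q-1$, where $Q=2^m+m-2$.

**The instance.** A *label* is either a register label $(i,c)$, with $0\le i<m$ and $c\in\mathbb F_2$, or a counter $e\in\{0,\dots,m-1\}$. A bit $g$ updates labels by
$$(i,c)\mapsto(i+1,c+\chi_{i+1}g)\ \ (i<m-1),\qquad (m-1,c)\mapsto(0,c),\qquad e\mapsto g\,(e+1).$$

The states are the *readers* $(\lambda,g,\varphi)$, the states $(\mathsf R,\varphi)$ and $(\mathsf B,\varphi)$, and an absorbing state $\dagger$. Here $\lambda$ is a label, $g\in\{0,1\}$ is a guess, and $\varphi\in\{0,1,2\}$ is a phase. This makes $18m+7$ states.

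At each step the phase advances modulo $3$. Nothing else changes, except in three cases:

- A passive reader with $\varphi=g$ moves to $\dagger$.
- A reader in phase $2$ updates its label with $g$ and draws a new uniform guess. If its counter would reach $m$, it moves to $(\mathsf B,0)$ instead.
- An active arm in $(\mathsf R,2)$ moves to $(\mathsf B,0)$.

The set $\mathcal S^+$ consists of $(\mathsf B,2)$ and the readers $((m-1,c),g,c)$. The reward is $1$ in the $\mathsf B$ states and $0$ elsewhere.

Initially all arms are in phase $0$. There are $h$ readers with each label $(i,v_i^{(0)})$ and $h$ readers with counter $0$, all with guess $b_0$. Another $(m+1)h$ arms are in $\mathsf R$. Thus $N=2(m+1)h$. Round $j$ consists of the times $3j,3j+1,3j+2$.

**Every policy.** We claim that at the start of round $j$, every register reader has a label of the form $(i,v_i^{(j)})$. This holds for $j=0$. If it holds for $j$, there is no supply in phase $1-b_j$, so all readers with the wrong guess die. The survivors update with $b_j$, and (3) gives the claim for $j+1$.

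Hence a counter reader reaches $\mathsf B$ only if its guesses in rounds $1,\dots,Q-1$ are all correct. Until some arm is in $\mathsf B$ there is no supply in phase $2$, so no arm leaves $\mathsf R$.

Draw all guesses in advance. Since $Q-1\ge2^m$,
$$\mathbb P\{W=0\}\ge\bigl(1-2^{-(Q-1)}\bigr)^h\ge\exp\bigl(-2h\,2^{-2^m}\bigr)\ge\exp\bigl(-2^{-2^m}N\bigr).$$

**A plan.** Let $\mu_j=16^{-j}/(2m+2)$. In round $j<Q$, retain mass $2^{i+1-m}\mu_j$ with label $(i,v_i^{(j)})$ and mass $\mu_j$ with the current counter, all with guess $b_j$. Also retain all of $\mathsf R$.

These readers have total mass below $3\mu_j$, and the supply in phase $b_j$ is $\mu_j$. So we may activate a quarter of each group in that phase. Half of the survivors guess $b_{j+1}$. One eighth of each group is then available, which covers the masses required in round $j+1$.

At time $3Q$ the mass in $\mathsf B$ is at least $\mu_Q\ge2^{-5Q}$. It can double in each round until the mass $1/2$ in $\mathsf R$ is exhausted. From time $18Q$ on it is therefore at least $1/2$. Finally, $36Q\le2^{m+6}\le T$ gives $\Gamma_T^*\ge T/4$. ∎

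## Appendix B: Proof of Theorem 2

**The instance.** The $3k+7$ states are:

- $\mathsf O$ (undecided), $\mathsf G$ (finished) and $\mathsf D$ (idle);
- $\mathsf X,\mathsf X'$ (raw) and $\mathsf A,\mathsf A'$ (tools and scrapped tools);
- $\mathsf F_j,\mathsf F'_j$ for $0\le j<k$ (stored and burning fuel);
- $\mathsf C_j$ for $1\le j\le k$ (catalysts).

The reward is $1$ in $\mathsf G$ and $0$ elsewhere. Passive arms in $\mathsf X,\mathsf G,\mathsf D,\mathsf F_0$ stay where they are. Passive arms in $\mathsf O$ move to $\mathsf G$, and all other passive arms move to $\mathsf D$.

Every other action is a move $\mathsf U\to\mathsf V$. Moves are deterministic, except that $\mathsf D\to\mathsf C_k$ succeeds with probability $1/2$ and otherwise leaves the arm in $\mathsf D$.

We measure mass in units of $h$ arms. Write $\mathsf U$ for the mass in a state and $[\mathsf U\to\mathsf V]$ for the mass choosing a move. The moves $\mathsf O\to\mathsf A$, $\mathsf X\to\mathsf X'$ and $\mathsf F_0\to\mathsf F_0'$ are unconstrained. The remaining moves are those that appear in the constraints
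$$[\mathsf X'\to\mathsf G]\le\mathsf A,\qquad [\mathsf A\to\mathsf A]+[\mathsf A\to\mathsf A']\le\mathsf X',\qquad [\mathsf C_1\to\mathsf G]\le\tfrac12\mathsf A', \tag{4}$$
$$[\mathsf D\to\mathsf C_j]\le\mathsf C_{j+1}\ \ (1\le j<k),\qquad [\mathsf D\to\mathsf C_k]\le2\mathsf C_k, \tag{5}$$
$$[\mathsf F_j\to\mathsf F_j]+[\mathsf F_j\to\mathsf F'_j]+\phi_je_j\le\mathsf F'_{j-1}\quad(1\le j\le k). \tag{6}$$
The first two terms of (6) are absent for $j=k$. We set
$$e_j=[\mathsf D\to\mathsf C_j]+[\mathsf C_j\to\mathsf C_j],\quad \phi_j=\sigma\beta^{j-2}\quad(j<k),$$
$$e_k=[\mathsf D\to\mathsf C_k],\quad \phi_k=\sigma\beta^{k-1}.$$
The right sides of (4)–(6) depend only on states, and passive actions do not appear on the left. So Assumption 1 holds.

Initially there is one unit of mass in each of $\mathsf O,\mathsf X,\mathsf D,\mathsf C_k$ and in each fuel state. Thus $N=(2k+4)h$. Define the loss $\mathcal L=2T-(2k+4)W$, and put
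$$\tau=\sqrt T,\qquad \Lambda_j=(\beta\tau)^{1-j}/\tau.$$

We fix $\sigma>0$ in Step 1 as a function of $k$ alone, and $\beta\in(0,1/4]$ in Step 4. The symbol $\lesssim$ hides a factor depending only on $k$. All estimates assume that $T$ is large in terms of $k$ and $\beta$.

**Step 1: a plan with loss at most $\tau+2$.** Let $u_0=\lceil\tau\rceil$ and $t^*=u_0+1$. At time $0$, move mass $1/u_0$ from $\mathsf O$ to $\mathsf A$ and the rest to $\mathsf G$. At each time $0,\dots,u_0-1$, move mass $1/u_0$ from $\mathsf X$ to $\mathsf X'$, and finish it one step later. Scrap the tools at time $u_0$. At time $t^*$, move mass $1/(2u_0)$ from $\mathsf C_1$ to $\mathsf G$. The loss is
$$\frac T{u_0}+\frac{u_0+1}2-\frac{T-t^*}{2u_0}\le\tau+2.$$

To provide the catalyst, put $w=\lceil\beta\tau\rceil$ and define $c_0$ by $c_0\binom w{k-1}=1/(2u_0)$. Keep $\mathsf C_k=c_0$ until $t^*$ by taking $e_k=2c_0$. For $j<k$, keep $\mathsf C_j$ empty until $t^*-w$, and then let
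$$\mathsf C_j(t^*-w+u)=c_0\binom u{k-j}\qquad(0\le u\le w).$$
By Pascal's rule this respects (5). We have $e_j(t)\lesssim\Lambda_j$, and the total idle mass used tends to zero as $T\to\infty$.

It remains to provide fuel. One unit of $\mathsf F'_i$ at a time $t\le t^*$ can be delivered using at most $(t^*)^i$ initial units of each fuel state of level at most $i$. Indeed, for $t=0$ the unit is present initially. For $t\ge1$, store a unit of $\mathsf F_i$ and move it to $\mathsf F_i'$ at time $t-1$. When $i\ge1$, this needs one unit of $\mathsf F'_{i-1}$ at each of $t$ times, and we conclude by induction on $i$.

Each initial fuel requirement is thus at most
$$\sum_{j,t}\phi_je_j(t)(t^*)^{j-1}\lesssim\sum_{j<k}\phi_j\,\beta\tau\,\Lambda_j\tau^{j-1}+\phi_k\Lambda_k\tau^k=k\sigma.$$
Choose $\sigma$ so that the left side is at most $1$. The plan is then feasible.

**Step 2: extinction of $\mathsf C_k$.** From now on, fix any policy. Let
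$$\Phi(t)=\sum_{j<k}\binom tj\bigl(\mathsf F_j(t)+\mathsf F'_j(t)\bigr).$$
Put $g_j=\mathsf F_j(t+1)+\mathsf F'_j(t+1)$ for $j<k$, and $g_k=0$. Then $g_j\le\mathsf F_j(t)$ for $j<k$. By (6), also $g_j\le\mathsf F'_{j-1}(t)-\phi_je_j(t)$ for $1\le j\le k$. Pascal's rule gives
$$\Phi(t+1)=\sum_{j<k}\binom tjg_j+\sum_{j=1}^k\binom t{j-1}g_j\le\Phi(t)-\sum_{j=1}^k\phi_j\binom t{j-1}e_j(t).$$
Since $\Phi(0)=2$, every sample path satisfies
$$\sum_{t<T}\sum_{j=1}^k\phi_j\binom t{j-1}e_j(t)\le2. \tag{7}$$

Hence some integer $t\in[\tau/8,\tau/4-1]$ has $e_k(t)\le K\tau^{-k}$, where $K$ depends only on $k$ and $\beta$. The first such time is recognized before its transitions are drawn. All attempts to enter $\mathsf C_k$ at that time fail with probability at least $2^{-\lfloor Kh\tau^{-k}\rfloor}$.

Call this event $E$. By (5), on $E$ we have $\mathsf C_k(t)=0$ for all $t\ge\tau/4$.

**Step 3: the other catalysts stay small on $E$.** For $j<k$ we have $\mathsf C_j(t+1)=e_j(t)$. So (7) and (5) give
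$$\sum_{t\ge\tau/4}\mathsf C_j(t)\lesssim\beta\tau\Lambda_j,\qquad \mathsf C_j(t+1)\le\mathsf C_j(t)+\mathsf C_{j+1}(t). \tag{8}$$

Put $\beta_k=\beta^2$, $\beta_j=\sqrt{\beta_{j+1}}$ and $t_j=\tau/4+(k-j)\tau/(4k)$. We claim that on $E$,
$$\mathsf C_j(t)\lesssim\beta_j\Lambda_j\qquad(t\ge t_j). \tag{9}$$
This holds for $j=k$. Suppose that it holds for $j+1$, and let $U=\lfloor\beta\tau/(4k\beta_j)\rfloor$. Since $\beta_j\ge\beta$, we have $U\le\tau/(4k)$. For $t\ge t_j$ and $1\le u\le U$,
$$\mathsf C_j(t)\le\mathsf C_j(t-u)+U\max_{t'\ge t_{j+1}}\mathsf C_{j+1}(t').$$
Averaging over $u$ and using (8) yields
$$\mathsf C_j(t)\lesssim\frac{\beta\tau\Lambda_j}U+U\beta_{j+1}\Lambda_{j+1}\lesssim\beta_j\Lambda_j.$$
This proves (9).

**Step 4: the loss on $E$.** Let $\pi(t)=\min\{\mathsf X'(t),\mathsf A(t)\}$ for $1\le t\le T$, and $\pi(T+1)=0$. Put $\rho(u)=\pi(u)-\pi(u+1)$. Let $\xi(u)$ be the mass moved from $\mathsf C_1$ to $\mathsf G$ at time $u+1$, with $\xi(T)=0$.

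For $1\le u<T$, (4) gives $\mathsf A(u+1)+\mathsf A'(u+1)\le\pi(u)$. Therefore
$$0\le\xi(u)\le\tfrac12\rho(u),\qquad \sum_u\rho(u)\le\mathsf A(1),\qquad S:=\sum_u u\rho(u)=\sum_t\pi(t)\le1.$$
The total reward is at most
$$T\Bigl(1-\sum_u\rho(u)\Bigr)+\sum_t(T-t)\pi(t)+T\sum_u\xi(u).$$
Using $\sum_t t\pi(t)\ge\frac12\sum_u u^2\rho(u)$ and completing the square, we obtain
$$\mathcal L\ge\tau+(T-\tau)(1-S)+\frac12\sum_u(u-\tau)^2\rho(u)+T\sum_u\Bigl(\frac{\rho(u)}2-\xi(u)\Bigr). \tag{10}$$
Every summand in (10) is nonnegative.

Let $I=\{u:|u-\tau|\le\beta\tau\}$. For $u\notin I$ we have $(u-\tau)^2/2\ge\beta^2\tau u/4$. For $u\in I$ we have $u\le2\tau$, so
$$T\Bigl(\frac{\rho(u)}2-\xi(u)\Bigr)\ge\beta^2T\Bigl(\frac{\rho(u)}2-\xi(u)\Bigr)\ge\frac{\beta^2\tau}4u\rho(u)-\beta^2T\xi(u).$$
Also $T-\tau\ge\beta^2\tau/4$. Substituting these bounds in (10) gives
$$\mathcal L\ge\tau+\frac{\beta^2\tau}4-\beta^2T\sum_{u\in I}\xi(u). \tag{11}$$

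The catalyst used in this window is at most its initial stock plus its production. On $E$, (9) therefore gives
$$\sum_{u\in I}\xi(u)\le\mathsf C_1(1+\min I)+\sum_{u\in I}\mathsf C_2(u+1)\lesssim\frac{\beta_1}\tau.$$
Since $\beta_1\to0$ as $\beta\to0$, we can fix $\beta$, depending only on $k$, so that this sum is at most $1/(8\tau)$.

Then (11) gives $\mathcal L\ge\tau+\beta^2\tau/8$ on $E$. By Step 1,
$$\Gamma_T^*-W\ge\frac{\beta^2\tau/8-2}{2k+4}\ge c\sqrt T$$
on $E$ for large $T$. Step 2 and $h\le N$ complete the proof. ∎

## Appendix C: Proof of Lemma 1

Write $\theta=\theta_t(Y(t))$. Since $Y(t)\ge\theta\bar y_t$, the prescribed assignment is possible. By Assumption 1,
$$\langle f_\ell,Z(t)\rangle=\sum_sY_s(t)f_\ell(s,0)+\sum_{s,\,a\ne0}Z_{s,a}(t)\bigl(f_\ell(s,a)-f_\ell(s,0)\bigr)\le\theta\langle f_\ell,z_t\rangle\le0.$$
Moreover, $Z_{s,a}(t)\ge\theta z_t(s,a)-1/N$ for every pair, including passive ones.

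For $a\ne0$, the limiting action fraction is $\theta_t(y)z_t(s,a)/y(s)$. It vanishes unless $y(s)\ge\bar y_t(s)/4>0$, and $\theta_t$ is Lipschitz. So the family is Lipschitz-limit.

Put $\lambda=\eta/\bar T^2\le1/(2\bar T)$. If $N<2J/(\lambda\delta)$, the asserted bound exceeds $2e^{-1/4}>1$. We may therefore assume that $J/N\le\lambda\delta/2$.

Let $E_t$ be the event $Y(t)\ge(1-t\lambda)\bar y_t$. The event $E_0$ is certain, and on $E_t$ we have $\theta\ge1-t\lambda$. Condition on a history in $E_t$, and let $\bar y_{t+1}(s)>0$. Then $Y_s(t+1)$ is an average of $N$ independent indicators, with mean at least
$$(1-t\lambda)\bar y_{t+1}(s)-J/N\ge\bigl(1-(t+1)\lambda\bigr)\bar y_{t+1}(s)+\lambda\delta/2.$$

By Hoeffding's inequality and a union bound, the probability that some $E_t$ with $t\le T$ fails is at most $n\bar T\exp(-N\lambda^2\delta^2/2)$. If none fails, then
$$W\ge v_T(z)-\sum_{t\le T}(t\lambda+J/N)\ge v_T(z)-\eta.\qquad∎$$

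## Appendix D: Proof of Lemma 2

**Step 1: blocks.** Let $R_t$ be the union of $\operatorname{supp}Mz_t$ over all plans. By convexity, a single plan attains this support. Scaling, together with the passive action, then gives
$$R_{t+1}=\bigcup\{\operatorname{supp}Pz:\ z\in\mathcal K,\ \operatorname{supp}Mz\subseteq R_t\}.$$
Thus $R_{t+1}$ is a function of $R_t$, and the sequence is eventually periodic. In particular, there is $1\le b\le2^n$ with $R_b=R_{2b}=\dots=:R$.

A *block* is a tuple $x=(z_0,\dots,z_{b-1})\in\mathcal K^b$ with $Mz_{u+1}\le Pz_u$. Write $\operatorname{in}x=Mz_0$ and $\operatorname{out}x=Pz_{b-1}$. Plans are exactly the block sequences with $\operatorname{in}x_0\le y^0$ and $\operatorname{in}x_{j+1}\le\operatorname{out}x_j$.

The blocks form a polyhedral cone in $\mathbb R_+^d$, where $d=bJ$. Choose one generator $g$ on each extreme ray, normalized by $\|\operatorname{in}g\|_1=1$. Each time slice of $g$, and also $\operatorname{out}g$, then has mass at most $1$. Let $\gamma\le1$ be the least nonzero coordinate of $y^0$ and of all $g$ and $\operatorname{out}g$.

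For each $s\in R$, the first block of some plan has positive output at $s$. Its decomposition contains a generator $g_s$ with $(\operatorname{out}g_s)(s)\ge\gamma$ and $\operatorname{supp}\operatorname{in}g_s\subseteq\operatorname{supp}y^0$. Hence the block $w=(\gamma/n)\sum_{s\in R}g_s$ satisfies
$$\operatorname{in}w\le y^0,\qquad \operatorname{out}w\ge(\gamma^2/n)\mathbf 1_R. \tag{12}$$

Set
$$\kappa=\frac{\gamma^2}{n\bar T},\qquad \mu=\frac\eta{3\bar T},\qquad \rho=\frac\eta{3\bar T^2},\qquad G=\frac d{\gamma\rho\mu\kappa}=\frac{K_1\bar T^4}{\eta^2},$$
where $K_1=9dn/\gamma^3$.

**Step 2: a monotone envelope.** Let $(x_j)$ be an optimal plan that vanishes after time $T$. For $j\ge1$ put $\bar x_j=\sum_{i\ge j}x_i$ and $a_j=\operatorname{in}\bar x_j$. The vectors $a_j$ are nonincreasing in $j$. They satisfy $a_1\le\bar T\mathbf 1_R$ and $a_{j+1}\le\operatorname{out}\bar x_j$.

By (12), the sequence $(w,\kappa\bar x_1,\kappa\bar x_2,\dots)$ is a plan. Mix it, with weight $\mu$, into the optimal plan. The resulting plan $(x'_j)$ has value at least $\Gamma_T^*-\eta/3$, and
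$$\mu\kappa a_j\le\operatorname{in}x'_j\le a_j\qquad(j\ge1). \tag{13}$$

**Step 3: a gap between scales.** For $j\ge1$, let $i_j$ be the least $i\in\{0,\dots,n\}$ such that at most $i$ coordinates of $a_j$ are below $G^{i-n}$. Put $\vartheta_j=G^{i_j-n}$ and $\vartheta_0=G^{-n}$. Since $a_j$ is nonincreasing, $\vartheta_j$ is nondecreasing.

No coordinate of $a_j$ lies in $[\vartheta_j/G,\vartheta_j)$. This is immediate if $i_j=0$. Otherwise, by minimality, at least $i_j$ coordinates are below $\vartheta_j/G$, while at most $i_j$ are below $\vartheta_j$.

**Step 4: pruning.** By Carathéodory's theorem, $x'_j$ is a nonnegative combination of at most $d$ generators. Delete the terms whose coefficients are below $\vartheta_j/(G\gamma)$, and call the result $x''_j$. The deleted coefficients sum to at most
$$d\vartheta_j/(G\gamma)=\rho\mu\kappa\vartheta_j. \tag{14}$$
Each nonzero coordinate of $x''_j$ is at least $\vartheta_j/G\ge G^{-n-1}$.

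Suppose that $(\operatorname{in}x''_{j+1})(s)>0$. Then $a_{j+1}(s)\ge\vartheta_{j+1}/G$ by (13). Step 3 improves this to $a_{j+1}(s)\ge\vartheta_{j+1}\ge\vartheta_j$. Using (14) and then (13),
$$(\operatorname{out}x''_j)(s)\ge(\operatorname{in}x'_{j+1})(s)-\rho\mu\kappa\vartheta_j\ge(1-\rho)(\operatorname{in}x'_{j+1})(s).$$
Hence $\operatorname{out}x''_j\ge(1-\rho)\operatorname{in}x''_{j+1}$, and $((1-\rho)^jx''_j)_{j\ge0}$ is a plan.

Its nonzero blocks have $j\le T$, so $(1-\rho)^j\ge1-\rho\bar T\ge1/2$. The plan is therefore $\frac12G^{-n-1}$-thick. At each time step, pruning loses at most $\rho$ and scaling loses at most $\rho\bar T$. The total loss is at most $\eta/3+\rho\bar T+\rho\bar T^2\le\eta$.

**Step 5: rational data.** For a $q$-rational instance, the block cone is defined by inequalities with integer coefficients of modulus at most $q$. By Cramer's rule, each extreme ray contains a nonzero integer vector with entries at most $(dq)^d$. Thus $\gamma\ge(dq)^{-d-1}$. Since $d\le2^nJ$, the bound on $K_1$ follows. ∎

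## Appendix E: Proof of Proposition 1

Let $g^*=\limsup_T\Gamma_T^*/\bar T$. We construct one infinite thick plan $z$ with $\liminf_Tv_T(z)/\bar T\ge g^*-\epsilon/4$. This plan is within $\epsilon\bar T/2$ of $\Gamma_T^*$ for all but finitely many $T$. For the remaining horizons we use optimal plans that vanish after $T$. The thickness is then bounded below uniformly in $T$, and Lemma 1 with $\eta=\epsilon\bar T/2$ gives the proposition.

We use the notation of Appendix D. Let $\Omega$ be the set of block sequences $(\omega_j)_{j\ge0}$ with
$$\|\operatorname{in}\omega_0\|_1\le1,\qquad \operatorname{in}\omega_{j+1}\le\operatorname{out}\omega_j,\qquad \operatorname{supp}\operatorname{in}\omega_j\subseteq R.$$
It is compact in the product topology, and the shift maps it continuously into itself.

Take horizons $T_i\to\infty$ along which the limit superior is attained, and corresponding optimal plans $x^i$. Consider the uniform measures on the tails $(x^i_j,x^i_{j+1},\dots)$ with $1\le j\le T_i/b$. A subsequence converges weakly to a shift-invariant measure $\nu$, under which a block has mean reward $bg^*$. By invariance, the block $\bar\omega=\int\omega_0\,d\nu$ satisfies $\operatorname{in}\bar\omega\le\operatorname{out}\bar\omega$.

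For almost every $\omega$, all blocks $\omega_j$ are supported within $\operatorname{supp}\bar\omega$. By Birkhoff's theorem we can choose such an $\omega\in\operatorname{supp}\nu$ whose long-run reward per time step is at least $g^*$.

Put $\mu=\epsilon/8$. Since $\omega$ is a limit of tails, some $x^i_j$ with $j\ge1$ satisfies $\operatorname{in}x^i_j\ge(1-\mu)\operatorname{in}\omega_0$. Together with (12), this shows that both
$$\bigl(x^i_0,\dots,x^i_{j-1},(1-\mu)\omega_0,(1-\mu)\omega_1,\dots\bigr)\quad\text{and}\quad\bigl(w,\tfrac{\gamma^2}n\bar\omega,\tfrac{\gamma^2}n\bar\omega,\dots\bigr)$$
are plans.

Mix them with weights $1-\mu$ and $\mu$. From block $j$ on, the mixture has the support of $\bar\omega$ and dominates $\mu\gamma^2\bar\omega/n$. It is therefore $\delta$-thick for some $\delta>0$. Its long-run reward is at least $(1-\mu)^2g^*\ge g^*-\epsilon/4$. ∎

## Appendix F: Proof of Proposition 2

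The states are $\mathsf O,\mathsf R,\mathsf B,\dagger$, and all arms start in $\mathsf O$. From $\mathsf O$, a passive arm moves to $\mathsf R$, and an active arm moves to $\mathsf B$ or $\dagger$ with probability $1/2$ each. An active arm in $\mathsf R$ earns $1$ and moves to $\mathsf B$. There are no other moves or rewards. The constraint is that the number of active arms in $\mathsf R$ is at most the number of arms in $\mathsf B$.

Suppose that a fraction $x$ of the arms is active at time $0$. The mass in $\mathsf B$ can at most double at each later step, so
$$W\le\min\{1-x,\ (2^T-1)Y_{\mathsf B}(1)\}.$$
Hence
$$\mathbb E[W\mid x]\le\psi(x):=\min\{1-x,\ (2^T-1)x/2\}.$$
For a given $x$, the best plan has value exactly $\psi(x)$. The unique maximizer of $\psi$ is $x^*=2/(2^T+1)$, which gives the stated $\Gamma_T^*$.

If $\mathbb EW\to\Gamma_T^*$, then $x\to x^*$ in probability. Since $x^*<2^{1-T}$, we have $\mathbb P\{x\le2^{1-T}\}\ge1/2$ for large $h$. Given $x$, no arm enters $\mathsf B$ with probability $2^{-xN}$, and in that case $W=0$. ∎
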